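# Private Stochastic Convex Optimization over Black-Box Polytopes: Optimal Trade-offs between Samples and Oracle Calls

Claude

*Autonomous unpublished manuscript*

## Abstract

In differentially private (DP) stochastic convex optimization (SCO), the cost of privacy usually grows as the square root of the dimension $d$. Polytopes with few vertices are a notable exception: for smooth losses, private Frank-Wolfe methods pay only a logarithm of the number of vertices. However, these methods inspect every vertex, whereas non-private Frank-Wolfe needs only a linear optimization oracle.

We ask whether the oracle is enough, and show that it is not. In the $\ell_1$-setup, for linear losses over polytopes with $3d$ vertices, the optimal cost of $(\varepsilon,\delta)$-privacy with $n$ samples and $Q$ oracle calls is
$$\Theta\left(\frac{\ln(1/\delta)}{\varepsilon n}\sqrt{\frac{d}{\ln (Q/\delta)}}\right),$$
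for polynomially small $\delta$ and every $Q$ from $1$ to $e^{\Omega(d)}$. Nearly dimension-free rates thus require $e^{\tilde\Omega(d)}$ calls, even if exact projections are allowed. The upper bound comes from a mechanism that trades repeated oracle calls for samples. For $1<p\le 2$, the same trade-off holds up to logarithmic factors with $d^{2/p-1}$ in place of $d$. We also determine, up to logarithmic factors, the optimal excess risk for smooth losses with polynomially many calls.

## 1 Introduction

Stochastic convex optimization asks for an approximate minimizer of an expected convex loss, given i.i.d. samples. Under differential privacy, the optimal excess risk in the Euclidean setting is $\tilde\Theta(1/\sqrt n+\sqrt d/(\varepsilon n))$ [4]. Bassily, Guzmán and Nandi [5] and Asi et al. [3] showed that the factor $\sqrt d$ persists in $\ell_p$-setups for $1<p<2$ (see also [14]). They also showed that it disappears for smooth losses over the $\ell_1$-ball, building on the private Frank-Wolfe method of Talwar et al. [24].

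Two Frank-Wolfe algorithms are given in [5]. The first perturbs a gradient estimate and passes it to a linear optimization oracle. It needs nothing else from the feasible set, and it pays $\sqrt d$. The second applies to a polytope with $K$ vertices and pays only $\ln K$, but it perturbs the score of each vertex separately, so it needs the list of vertices. Much of the appeal of Frank-Wolfe methods is that they work when the feasible set is available only through an optimization routine. This raises the following question:

*Can the nearly dimension-free rate for polytopes be attained with only a linear optimization oracle? If not, how does the excess risk depend on the number of calls?*

Without privacy, the oracle is as good as the list. For linear losses, one call already gives excess risk $O(\sqrt{\ln K/n})$. With privacy, we show that the two forms of access are exponentially far apart.

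| Access to the polytope | Losses | Upper bound | Lower bound |
|---|---|---|---|
| List of vertices | smooth | $(\varepsilon n)^{-2/3}$ [3] | $(\varepsilon n)^{-2/3}$ [3, 24] |
| Polynomially many calls | smooth | $\frac{\sqrt d}{\varepsilon n}$ [5] | $\frac{\sqrt d}{\varepsilon n}$ $(\ast)$ |
| $Q$ calls | linear | $\frac{\sqrt{d/\ln Q}}{\varepsilon n}$ $(\ast)$ | $\frac{\sqrt{d/\ln Q}}{\varepsilon n}$ $(\ast)$ |
| $Q$ calls | smooth | $\Big(\frac{\sqrt{d/\ln Q}}{\varepsilon n}\Big)^{2/3}$ $(\ast)$ | $\frac{\sqrt{d/\ln Q}}{\varepsilon n}$ $(\ast)$ |

**Table 1.** Privacy term of the excess risk in the $\ell_1$-setup, for $K=3d$ and $\sqrt n\le Q\le e^{cd}$ with a small constant $c$. Polylogarithmic factors in $n,d,1/\delta$ are omitted. $(\ast)$: this work.

### 1.1 Overview of Results

We treat all $\ell_p$-setups with $1\le p\le2$ together, and write $d_p=d^{2/p-1}$.

*Lower bound.* Every private algorithm that makes $Q$ calls has excess risk $\tilde\Omega(\min\{1,\sqrt{d_p/\ln Q}/(\varepsilon n)\})$ on some polytope with at most $3d$ vertices (Theorem 5.1). The algorithm may use unlimited computation, and its queries need not be private.

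The hard polytope is a cross-polytope with $m$ additional pairs of vertices, drawn from a product distribution with a random mean. The data are copies of these vertices. Given all the others, the conditional mean of one such vertex lies inside their convex hull with the cross-polytope, with slack of order $1/m$. When $m\lesssim\sqrt{d_p/\ln Q}$, this slack hides the vertex from all $Q$ queries. The oracle therefore does not reveal a vertex that is absent from the dataset, and a fingerprinting argument traces any accurate output back to the data.

*Matching upper bound.* We repeat every data point $r\approx\ln Q/\ln(K/\delta)$ times, which improves the accuracy of a one-call private algorithm by a factor $\sqrt r$ but weakens its privacy by a factor $r$. We then estimate its output distribution from $Q$ runs, and restore privacy by raising the estimated probabilities to the power $1/r$ (Section 3). For linear losses and $p=1$, this matches the lower bound up to a constant factor (Corollary 5.4).

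*Smooth losses.* With polynomially many calls, the optimal excess risk is $\tilde\Theta(\min\{1,1/\sqrt n+d^{1/p-1/2}/(\varepsilon n)\})$, by Theorems 4.2 and 5.1. This reverses the picture for unit balls in [5]: for black-box polytopes, $p=1$ is the hardest case and $p=2$ is nearly dimension-free. For general $Q\ge\sqrt n$, the sample complexity at a small constant accuracy is $\tilde\Theta((1+\sqrt{d_p/\ln Q})/\varepsilon)$. When $Q$ is superpolynomial and the target risk tends to zero, a gap remains for smooth losses, as the last row of Table 1 shows.

*Stronger privacy notions.* The trade-off relies on $\delta>0$. Under concentrated DP, even $e^{\Omega(d_p)}$ calls do not remove the factor $\sqrt{d_p}$ (Proposition 5.5).

*Other Related Work:* The closest work is on oracle-efficient privacy. Neel, Roth and Wu [20] ask whether every private learning problem has an oracle-efficient solution. Using [16], they prove a barrier for algorithms that minimize a perturbed empirical risk. The vertices of a polytope form a finite class of real-valued functions, so Theorem 5.1 is a black-box separation of this kind that holds for all algorithms. We do not address Boolean classes, which are the subject of [20]. Positive results are known with separator sets [20], with error polynomial in $d$ [19], or with public data [6].

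Other oracle lower bounds concern private gradient oracles [18], non-private projection-free online learning [2, 26], and multicalibration [21]. We know of no earlier trade-off between samples and linear optimization calls that is caused by privacy.

Our tracing argument builds on fingerprinting codes [9], with the uniform prior of [8] and the use of group privacy from [22]. The idea that a bounded algorithm can only output objects present in its data also underlies the hardness of private synthetic data [25]. Our mechanism approximately implements an exponential mechanism [17] whose score includes a log-probability. Sampling proportionally to a power of given weights appears in [12]. The gain from few vertices under Gaussian noise is an instance of the Gaussian width bounds of [23].

## 2 Preliminaries

**Differential privacy.** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\mathbb P[\mathcal A(S)\in E]\le e^\varepsilon\,\mathbb P[\mathcal A(S')\in E]+\delta$ for all events $E$ and all datasets $S,S'$ that differ in one entry. If they differ in $N$ entries, iterating gives
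$$\mathbb P[\mathcal A(S)\in E]\le e^{\varepsilon N}\big(\mathbb P[\mathcal A(S')\in E]+N\delta\big).\tag{1}$$
Throughout, $0<\varepsilon\le1$ and $\delta\le 1/2$. We use two standard facts [11]:

- Gaussian noise with standard deviation $O(s\sqrt{\ln(1/\delta)}/\varepsilon)$ per coordinate makes a function of $\ell_2$-sensitivity $s$ $(\varepsilon,\delta)$-DP.
- The adaptive composition of $T$ algorithms, each $\big(\varepsilon/\sqrt{8T\ln(2/\delta)},\,\delta/(2T)\big)$-DP, is $(\varepsilon,\delta)$-DP.

**Proposition 2.1** (Ghazi, Kumar and Manurangsi [13]). *There is an $(\varepsilon,\delta)$-DP algorithm that estimates the mean of any $n$ vectors in $[-1,1]^d$ with expected $\ell_\infty$ error $O(\sqrt{d\ln(1/\delta)}/(\varepsilon n))$.*

**DP-SCO over a black-box polytope.** Let $1\le p\le 2$ and $1/p+1/q=1$. Then $\|x\|_2\le\|x\|_p$ and $\|z\|_2\le\sqrt{d_p}\,\|z\|_q$. The feasible set $\mathcal X\subset\mathbb R^d$ is a polytope of $\ell_p$-diameter at most $M$. Its vertex set $\mathcal V$ has at most $K$ elements, where $K\ge2$.

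The losses $f(\cdot,z)$ are convex, $L_0$-Lipschitz and $L_1$-smooth with respect to $\|\cdot\|_p$. By *linear losses* we mean $f(x,z)=\langle x,z\rangle$ with $\|z\|_q\le L_0$. We write $F_{\mathcal D}$ and $F_S$ for the population and empirical risks, and $F^*_{\mathcal D}$ and $F_S^*$ for their minima over $\mathcal X$. The excess risk of $\mathcal A$ is $\mathcal R_{\mathcal D}[\mathcal A]=\mathbb E F_{\mathcal D}(\mathcal A(S))-F_{\mathcal D}^*$, where $S\sim\mathcal D^n$.

We consider two oracles:

- $\mathsf{LO}(y)$ returns the lexicographically first vertex minimizing $\langle y,\cdot\rangle$ over $\mathcal X$. By convention, $\mathsf{LO}(0)=\mathsf{LO}(e_1)$.
- $\mathsf{Prox}(\varphi)$ returns the minimizer over $\mathcal X$ of a strictly convex function $\varphi:\mathbb R^d\to\mathbb R$. This provides projection, membership and separation.

**Definition 2.2.** A *$Q$-call algorithm* receives the dataset, the loss and the numerical parameters above. It accesses $\mathcal X$ through at most $Q$ adaptive oracle calls, and outputs a point of $\mathcal X$. It is $(\varepsilon,\delta)$-DP if, for every fixed admissible $\mathcal X$, the map from the dataset to the output is $(\varepsilon,\delta)$-DP.

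Our algorithms use only $\mathsf{LO}$, while our lower bounds allow both oracles. We repeatedly use the fact that the expected maximum of $N$ centered $\sigma^2$-subgaussian variables is at most $\sigma\sqrt{2\ln N}$. Let $A_p=1$ for $p=1$, and $A_p=\sqrt{\ln K}$ otherwise.

**Lemma 2.3** (One call). *For linear losses, there is an $(\varepsilon,\delta)$-DP one-call algorithm that outputs a vertex $v$ and satisfies, for every $S$ and a universal constant $C_0$,*
$$\mathbb E F_S(v)-F_S^*\le C_0A_pL_0M\,\frac{\sqrt{d_p\ln(1/\delta)}}{\varepsilon n}.$$

*Proof.* Let $g$ be the mean of $S$. Compute a private estimate $\tilde g$ and output $v=\mathsf{LO}(\tilde g)$. Then $F_S(v)-F_S^*\le\max_{u,u'\in\mathcal V}\langle g-\tilde g,u-u'\rangle$. For $p=1$, use Proposition 2.1 and Hölder's inequality. For $p>1$, use Gaussian noise for sensitivity $2L_0\sqrt{d_p}/n$, and bound the maximum over $K^2$ pairs using $\|u-u'\|_2\le M$. ∎

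## 3 The Tempered Resampling Mechanism

In this section, $\mathcal V$ is any set with at most $K$ elements. The algorithm does not know $\mathcal V$, but it can run a randomized algorithm $\mathcal B$ that maps datasets of size $rn$ into $\mathcal V$. It can also evaluate a score $F_S:\mathcal V\to\mathbb R$ that satisfies $|F_S(v)-F_{S'}(v)|\le\Delta$ for neighboring $S,S'$. Let $F_S^*=\min_vF_S(v)$, and let $S^r$ be the dataset $S$ with each entry repeated $r\ge 1$ times.

**Definition 3.1** (Tempered resampling). Run $\mathcal B(S^r)$ independently $Q$ times, and let $\hat\pi$ be the empirical distribution of the results. Output $v$ with probability proportional to
$$\hat\pi(v)^{1/r}\exp(-\lambda F_S(v)).$$

Only elements that were actually returned by $\mathcal B$ have positive weight, so the mechanism can be run without knowing $\mathcal V$.

**Proposition 3.2.** *Let $\gamma=(\delta/(16K^2))^r$ and $Q\ge\gamma^{-2}$. Suppose that $\mathcal B$ is $(\varepsilon/4,\varepsilon\gamma/4)$-DP. Suppose also that $a\ge4\Delta\ln K/\varepsilon$ satisfies*
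$$\mathbb P[F_S(\mathcal B(S^r))\le F_S^*+a]\ge 1/2\qquad\text{for every }S.$$
*Set $\lambda=(\ln K)/a$. Then:*

*(a) The mechanism is $(\varepsilon,\delta)$-DP.*

*(b) Its output $v$ satisfies $\mathbb E F_S(v)-F_S^*\le 6a+\delta\,(\max_uF_S(u)-F_S^*)$.*

*Proof.* Let $\pi_S$ be the law of $\mathcal B(S^r)$. Consider the *ideal mechanism*, which samples from all of $\mathcal V$ with weights $(\pi_S(v)+\gamma)^{1/r}e^{-\lambda F_S(v)}$. We show that it is private, and that the actual mechanism is close to it.

For neighboring datasets $U,U'$ of size $rn$,
$$\mathbb P[\mathcal B(U)=v]+\gamma\le e^{\varepsilon/4}\,\mathbb P[\mathcal B(U')=v]+(1+\varepsilon/4)\gamma\le e^{\varepsilon/4}\big(\mathbb P[\mathcal B(U')=v]+\gamma\big).$$
Changing one entry of $S$ changes $r$ entries of $S^r$. Hence it changes $(\pi_S(v)+\gamma)^{1/r}$ by a factor of at most $e^{\varepsilon/4}$. Since $\lambda\Delta\le\varepsilon/4$, each weight changes by a factor of at most $e^{\varepsilon/2}$. The ideal mechanism is therefore $(\varepsilon,0)$-DP.

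Now fix $S$. Shifting the score affects neither mechanism, so assume $F_S^*=0$. Let $w$ and $\hat w$ be the ideal and actual weight vectors. Then
$$\|w\|_1\ge\sum_{v:\,F_S(v)\le a}\pi_S(v)e^{-\lambda a}\ge\frac1{2K}.\tag{2}$$
Moreover, $\mathbb E|\hat\pi(v)-\pi_S(v)|\le Q^{-1/2}\le\gamma$. Using $|s^{1/r}-t^{1/r}|\le|s-t|^{1/r}$ and Jensen's inequality,
$$\mathbb E|\hat w_v-w_v|\le(2\gamma)^{1/r}\le\frac{\delta}{8K^2}.$$
The total variation distance between the normalizations of $w$ and $\hat w$ is at most $\|w-\hat w\|_1/\|w\|_1$. By (2), the output laws of the two mechanisms are within total variation distance $\delta/4$. Part (a) follows because $(1+e^\varepsilon)\delta/4\le\delta$.

For (b), note that $w_v\le2e^{-\lambda F_S(v)}$. By (2), the ideal output has score at least $t$ with probability at most $4K^2e^{-\lambda t}$. Its expected score is thus at most $(1+\ln(4K^2))/\lambda\le6a$. The total variation bound accounts for the remaining term. ∎

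## 4 Differentially Private SCO with a Linear Optimization Oracle

### 4.1 Linear Losses

We apply tempered resampling to the algorithm of Lemma 2.3.

**Algorithm 1** ($\mathcal A_{\mathsf{temp}}$: Private Linear Optimization with $Q$ Calls)

1. If $\varepsilon<1/n$, output $\mathsf{LO}(e_1)$ and stop.
2. Set $\Lambda=\ln(16K^2/\delta)$ and $r=\lfloor\ln Q/(2\Lambda)\rfloor$. If $r=0$, run the algorithm of Lemma 2.3 and stop.
3. Set $\gamma=e^{-r\Lambda}$. Let $\mathcal B$ be the algorithm of Lemma 2.3 for $rn$ points and privacy parameters $(\varepsilon/4,\varepsilon\gamma/4)$. Let $e_{\mathcal B}$ be its error bound from that lemma.
4. Set $a=2e_{\mathcal B}+8L_0M\ln K/(\varepsilon n)$. Run tempered resampling with the empirical risk as score and $\lambda=(\ln K)/a$.

**Theorem 4.1** (Privacy and Accuracy Guarantees of $\mathcal A_{\mathsf{temp}}$). *Let $0<\delta\le1/n$. For linear losses, Algorithm 1 is an $(\varepsilon,\delta)$-DP $Q$-call algorithm. For every $S$,*
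$$\mathbb E F_S(\mathcal A_{\mathsf{temp}}(S))-F_S^*=O\left(\frac{L_0M}{\varepsilon n}\left(\ln K+A_p\ln(K/\delta)\sqrt{\frac{d_p}{\ln(Q/\delta)}}\right)\right).\tag{3}$$
*Its excess population risk is at most this bound plus $O(L_0M\sqrt{\ln K/n})$.*

*Proof.* If $\varepsilon<1/n$, the claim is trivial. If $r=0$, then $\ln(Q/\delta)\le3\Lambda$, and (3) follows from Lemma 2.3.

Otherwise, we check the hypotheses of Proposition 3.2. By the choice of $r$, we have $Q\ge\gamma^{-2}$. Subtracting $F_S(v_0)$ from the score, for a fixed vertex $v_0$, leaves the mechanism unchanged and gives sensitivity $\Delta=2L_0M/n$. Hence $a\ge4\Delta\ln K/\varepsilon$. Since $F_{S^r}=F_S$ and $a\ge 2e_{\mathcal B}$, Markov's inequality gives the remaining hypothesis.

The algorithm is therefore private, with expected empirical excess at most $6a+L_0M/n$. Since $\varepsilon\ge1/n\ge\delta$, we have $\ln(4/(\varepsilon\gamma))\le2r\Lambda$. Using also $r\ge\ln Q/(4\Lambda)$,
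$$e_{\mathcal B}\le 4C_0A_pL_0M\,\frac{\sqrt{2d_p\,r\Lambda}}{\varepsilon rn}=O\left(A_pL_0M\,\frac{\Lambda}{\varepsilon n}\sqrt{\frac{d_p}{\ln Q}}\right).$$
In this case $\ln(Q/\delta)\le\frac32\ln Q$, which proves (3).

Finally, the population excess is at most the empirical excess plus
$$\max_{u,u'\in\mathcal V}\big[(F_{\mathcal D}-F_S)(u)-(F_{\mathcal D}-F_S)(u')\big].$$
Each term of the maximum is centered and $(L_0^2M^2/n)$-subgaussian, which gives the last claim. ∎

### 4.2 Variance-Reduced Stochastic Frank-Wolfe for Smooth Losses

As in [5], we use a recursive gradient estimator with a large first batch and a constant step size. The linear step can be made private in two ways. Option I uses binary-tree aggregation [10], which was combined with Frank-Wolfe in [15]. Option II uses Algorithm 1.

Let $n\ge16$ and $2\le T\le\sqrt n$. After discarding at most half of the data, we may assume that $2T$ divides $n$. Set $\eta=(\ln T)/T$ and $G=2L_0+2L_1M\ln T$.

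**Algorithm 2** ($\mathcal A_{\mathsf{oracleSFW}}$: Private Stochastic Frank-Wolfe over a Black-Box Polytope)

1. Split $S$ into a batch $B_0$ of size $n/2$ and batches $B_1,\dots,B_T$ of size $n/(2T)$. Set $x_0=\mathsf{LO}(e_1)$.
2. For $t=0,\dots,T-1$:
   - Let $h_t$ be the average over $z\in B_t$ of $\nabla f(x_t,z)-\nabla f(x_{t-1},z)$, omitting the second term when $t=0$. Set $g_t=h_0+\dots+h_t$.
   - Choose $v_t$ by Option I or Option II, and set $x_{t+1}=(1-\eta)x_t+\eta v_t$.
3. Output $x_T$.

Given $x_0,\dots,x_t$, we can write $g_t=\frac1n\sum_{i=1}^nu_{t,i}$, where $u_{t,i}$ depends only on the $i$-th data point and is zero if that point has not yet been used. Lipschitzness and smoothness give $\|u_{t,i}\|_q\le G$.

*Option I.* Let $J=1+\lfloor\log_2T\rfloor$. Whenever a dyadic interval $I\subseteq\{0,\dots,T-1\}$ is completed, release $\sum_{s\in I}h_s$ with Gaussian noise, calibrated to sensitivity $2G\sqrt{d_p}/n$ and privacy $(\varepsilon/J,\delta/J)$. Add at most $J$ of these releases to form an estimate $\tilde g_t$ of $g_t$, and set $v_t=\mathsf{LO}(\tilde g_t)$.

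*Option II.* Obtain $v_t$ by running Algorithm 1 on $(u_{t,i})_{i\le n}$, with Lipschitz constant $G$, with $\lfloor (Q-1)/T\rfloor$ calls, and with privacy parameters $\big(\varepsilon/\sqrt{8T\ln(2/\delta)},\delta/(2T)\big)$.

**Theorem 4.2** (Privacy and Accuracy Guarantees of $\mathcal A_{\mathsf{oracleSFW}}$). *Let $0<\delta\le1/n$, $Q\ge\max\{2,\sqrt n\}$ and $H=1+\sqrt{d_p/\ln Q}$. There is an $(\varepsilon,\delta)$-DP $Q$-call algorithm with excess risk*
$$\tilde O\left((L_0M+L_1M^2)\left(\frac1{\sqrt n}+\min\left\{\frac{\sqrt{d_p}}{\varepsilon n},\Big(\frac{H}{\varepsilon n}\Big)^{2/3}\right\}\right)\right),$$
*where $\tilde O$ hides polylogarithmic factors in $n$, $K$ and $1/\delta$.*

*Proof.* We begin with privacy. Conditioned on the earlier releases, the iterates are fixed. Under Option I, a given data point then affects at most $J$ releases, so basic composition applies. Under Option II, it affects one entry of each input to Algorithm 1, so the composition bound of Section 2 applies.

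For accuracy, let
$$\zeta_t=\langle g_t,v_t\rangle-\min_{v\in\mathcal V}\langle g_t,v\rangle,\qquad \xi_t=\max_{u,u'\in\mathcal V}\langle\nabla F_{\mathcal D}(x_t)-g_t,u-u'\rangle .$$
By smoothness and convexity, $\Gamma_t=F_{\mathcal D}(x_t)-F^*_{\mathcal D}$ satisfies
$$\Gamma_{t+1}\le(1-\eta)\Gamma_t+\eta(\zeta_t+\xi_t)+L_1M^2\eta^2/2 .$$
The batch $B_s$ is independent of $x_0,\dots,x_s$ and of the earlier batches. Hence, for fixed $u,u'$, the inner product in $\xi_t$ is a sum of at most $n$ martingale differences, each bounded by $2GM/n$. It follows that $\mathbb E\xi_t\le4GM\sqrt{\ln K/n}$. Unrolling the recursion,
$$\mathbb E\Gamma_T\le\frac{GM}{T}+4GM\sqrt{\frac{\ln K}{n}}+\max_t\mathbb E\zeta_t .$$

Under Option I, $g_t-\tilde g_t$ is a sum of at most $J$ independent Gaussian vectors. As in Lemma 2.3, $\mathbb E\zeta_t=\tilde O(GM\sqrt{d_p}/(\varepsilon n))$. We take $T=\lfloor\sqrt n/2\rfloor$.

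Under Option II, we have $\lfloor (Q-1)/T\rfloor\cdot 2T/\delta\ge Q$, so (3) gives $\mathbb E\zeta_t=\tilde O(GMH\sqrt T/(\varepsilon n))$. We take $T=\lfloor\min\{\sqrt n/2,(\varepsilon n/H)^{2/3}\}\rfloor$.

Both choices use at most $Q$ calls, and we run the option with the better bound. If $n<16$ or the prescribed $T$ is less than $2$, the output $\mathsf{LO}(e_1)$ already satisfies the claim. ∎

## 5 Lower Bound for DP-SCO over Black-Box Polytopes

The following bound uses linear losses, so it applies for every $L_1\ge0$.

**Theorem 5.1** (Lower Bound for $Q$-Call Algorithms). *Let $K\ge3d$ and $0<\delta\le(100n)^{-2}$, and suppose that $\ell:=\ln(Qd/\delta)\le d_p/512$. For every $(\varepsilon,\delta)$-DP $Q$-call algorithm $\mathcal A$ for linear losses, there are a polytope $\mathcal X$ with at most $3d$ vertices and a distribution $\mathcal D$ such that*
$$\mathcal R_{\mathcal D}[\mathcal A]=\Omega\left(L_0M\min\left\{1,\frac{\ln(1/\delta)}{\varepsilon n}\sqrt{\frac{d_p}{\ell}}\right\}\right).$$

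*Problem setup:* By rescaling, we may use the norm $\|x\|=d^{1/q}\|x\|_p$, with $L_0=1$ and $M=2$. For $a\in\{\pm1\}^d$, the dual norm of $a$ and the norm of $a/d$ both equal $1$.

Fix an integer $1\le m\le d/2$ and a number $\alpha\in(0,1]$. Draw $\theta$ uniformly from $[-1,1]^d$. Given $\theta$, draw $a_1,\dots,a_m\in\{\pm1\}^d$ independently, each with independent coordinates and mean $\theta$. Let $B_1^d$ be the unit $\ell_1$-ball, let $b=d^{-1/q}/16$, and define
$$\mathcal X=\operatorname{conv}\big(bB_1^d\cup\{\pm a_1/d,\dots,\pm a_m/d\}\big).$$
This polytope has at most $3d$ vertices and $\|\cdot\|$-diameter at most $2$, and it lies in $B_1^d$. Let $\mathcal X_j$ be defined in the same way, without $\pm a_j/d$.

Each data point independently receives label $0$ with probability $1-\alpha$, and otherwise a uniform label in $[m]$. It equals $0$ if its label is $0$, and $-a_j$ if its label is $j$. With $\bar a=\frac1m\sum_ja_j$, we have $F_{\mathcal D}(x)=-\alpha\langle x,\bar a\rangle$. Let $N_j$ be the number of points with label $j$, and let $S^{(j)}$ be $S$ with those points replaced by $0$.

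Define the residuals
$$r_j=a_j-\frac1{m+1}\sum_{i\ne j}a_i,\qquad\text{so that}\qquad\sum_{j=1}^m r_j=\frac{2m}{m+1}\,\bar a.\tag{4}$$
Given $a_{-j}=(a_i)_{i\ne j}$, the coordinates of $a_j$ are independent. If $k$ of the other $m-1$ vectors have $+1$ in some coordinate, then $a_j$ has $+1$ there with probability $(k+1)/(m+1)$, by Laplace's rule of succession. Hence $\mathbb E[r_j\mid a_{-j}]=0$. Hoeffding's inequality gives, for every fixed $y\neq0$ and $t>0$,
$$\mathbb P[\langle y,r_j\rangle\ge t\mid a_{-j}]\le\exp\big(-t^2/(2\|y\|_2^2)\big).\tag{5}$$

Finally, let $w(x)$ be $x$ minus its Euclidean projection onto $bB_1^d$. The distance to $bB_1^d$ is a convex function, so $\|w(x)\|_2\le d^{-1/2}$ on $\mathcal X$. We say that $x$ is *traced to $j$* if it belongs to
$$E_j=\{x:\langle w(x),r_j\rangle\ge1/(16m)\}.$$

The first claim shows that an accurate output must be traced.

**Claim 5.2.** *Let $P=\mathbb P[\mathcal A(S)\in\bigcup_jE_j]$, where the probability is also over the instance. Then*
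$$\mathbb E\,\mathcal R_{\mathcal D}[\mathcal A]\ge\alpha\left(\frac{\mathbb E\|\bar a\|_2^2}{d}-\frac18-P\right).$$

*Proof.* Since $\bar a/d\in\mathcal X$, we have $F_{\mathcal D}^*\le-\alpha\|\bar a\|_2^2/d$. Every $x\in\mathcal X$ satisfies $\langle x,\bar a\rangle\le1$. If $x$ lies in no $E_j$, then (4) gives $\langle w(x),\bar a\rangle<1/16$, and so $\langle x,\bar a\rangle\le b+1/16\le1/8$. Taking expectations proves the claim. ∎

The second claim shows that the oracles do not help to find a vertex that is absent from the data.

**Claim 5.3.** *Fix the labels and $j\in[m]$, and run $\mathcal A$ on $S^{(j)}$ with the oracles of $\mathcal X$. Then, over the choice of $a_1,\dots,a_m$ and the coins of $\mathcal A$,*
$$\mathbb P[\mathcal A(S^{(j)})\in E_j]\le\beta:=3Q\exp\big(-d_p/(512m^2)\big).$$

*Proof.* Condition on $a_{-j}$ and the coins. This determines $S^{(j)}$ and $\mathcal X_j$. It therefore determines the entire run of $\mathcal A$ on $S^{(j)}$ with the oracles of $\mathcal X_j$, which we call the reference run.

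We attach a direction $y$ to each call of the reference run. For a call $\mathsf{LO}(y)$, it is the query itself, which we may take to be nonzero. For a call $\mathsf{Prox}(\varphi)$ with answer $x$, it is a subgradient $y\in\partial\varphi(x)$ such that $x$ minimizes $\langle y,\cdot\rangle$ over $\mathcal X_j$. Such a subgradient exists by the first-order optimality condition.

By (5) and $\|y\|_2^2\le d\|y\|_\infty^2$, each nonzero direction satisfies
$$|\langle y,r_j\rangle|<bd\,\|y\|_\infty/m\tag{6}$$
except with probability $2\exp(-b^2d/(2m^2))=2\exp(-d_p/(512m^2))$.

Suppose that (6) holds, and let $h(y)=\max_{x\in\mathcal X_j}\langle y,x\rangle$. We have $h(y)\ge b\|y\|_\infty$, and $h(y)\ge|\langle y,a_i/d\rangle|$ for every $i\ne j$. By the definition of $r_j$,
$$|\langle y,a_j/d\rangle|<\frac{m-1}{m+1}\,h(y)+\frac1m\,h(y)\le h(y).$$
Since $\mathcal X_j$ is symmetric, $\langle y,\cdot\rangle$ has the same set of minimizers over $\mathcal X$ as over $\mathcal X_j$. Thus an $\mathsf{LO}$ call receives the same answer for both polytopes. So does a $\mathsf{Prox}$ call, because $y$ certifies that $x$ is optimal over $\mathcal X$, and the minimizer is unique. If $y=0$, then $x$ is the global minimizer of $\varphi$, and the same conclusion holds.

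By induction on the calls, if (6) holds for all nonzero directions, the actual run coincides with the reference run. The output $x'$ of the reference run is fixed by the conditioning, and $\|w(x')\|_2\le d^{-1/2}$. By (5), $x'\in E_j$ with probability at most $\exp(-d/(512m^2))$. Since $d\ge d_p$, a union bound completes the proof. ∎

*Proof of Theorem 5.1.* Choose
$$m=\left\lfloor\sqrt{\frac{d_p}{512\,\ell}}\right\rfloor\ge1,\qquad\alpha=\min\left\{1,\frac{m\ln(1/\delta)}{4\varepsilon n}\right\}.$$
Then $m\le d/2$ and $\beta\le3Qe^{-\ell}=3\delta/d$.

Fix $a_1,\dots,a_m$ and the labels. This fixes $\mathcal X$ and $E_j$, and the datasets $S$ and $S^{(j)}$ differ in $N_j$ entries. Apply (1), average over $a_1,\dots,a_m$ using Claim 5.3, and then average over the labels. We obtain
$$\mathbb P[\mathcal A(S)\in E_j]\le\beta\,\mathbb E e^{\varepsilon N_j}+\delta\,\mathbb E[N_je^{\varepsilon N_j}].$$
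Here $N_j$ is binomial with parameters $n$ and $\alpha/m$. Since $e^\varepsilon-1\le2\varepsilon$,
$$\mathbb E e^{\varepsilon N_j}\le e^{2\varepsilon n\alpha/m}\le\delta^{-1/2},$$
$$\mathbb E[N_je^{\varepsilon N_j}]=\frac{n\alpha}{m}e^\varepsilon\Big(1+\frac{\alpha}{m}(e^\varepsilon-1)\Big)^{n-1}\le\frac{en}{m}\,\delta^{-1/2}.$$
Summing over $j$ gives
$$P\le\frac{3m}{d}\sqrt\delta+en\sqrt\delta\le\frac{1.5+e}{100}<\frac1{20}.$$

By Jensen's inequality, $\mathbb E\|\bar a\|_2^2\ge\mathbb E\|\theta\|_2^2=d/3$. Claim 5.2 now yields
$$\mathbb E\,\mathcal R_{\mathcal D}[\mathcal A]\ge\alpha\Big(\frac13-\frac18-\frac1{20}\Big)\ge\frac\alpha7.$$
Some instance therefore has excess risk at least $\alpha/7$. Since $m\ge\frac12\sqrt{d_p/(512\,\ell)}$, the theorem follows. ∎

For $p=1$, the hard instance satisfies $\frac1{16}B_1^d\subseteq\mathcal X\subseteq B_1^d$ and belongs to the polyhedral setup of [5]. Given its list of vertices, the algorithm of [5] has excess risk $\tilde O(1/(\varepsilon\sqrt n))$. Without the list, our bounds determine the rate up to a constant factor.

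**Corollary 5.4.** *Let $p=1$, $3d\le K\le d^2$, $0<\delta\le\min\{(100n)^{-2},1/d\}$ and $\ln(Q/\delta)\le d/1024$. The minimax excess risk of $(\varepsilon,\delta)$-DP $Q$-call algorithms for linear losses is*
$$\Theta\left(L_0M\min\left\{1,\ \sqrt{\frac{\ln d}{n}}+\frac{\ln(1/\delta)}{\varepsilon n}\sqrt{\frac{d}{\ln(Q/\delta)}}\right\}\right).$$

*Proof.* Under these assumptions, $\ln K\le2\ln(1/\delta)$ and $\ell\le2\ln(Q/\delta)\le d/512$. The upper bound is Theorem 4.1. The lower bound combines Theorem 5.1 with the standard non-private bound $\Omega(L_0M\min\{1,\sqrt{\ln d/n}\})$ for linear losses over the $\ell_1$-ball (cf. [1]). ∎

### 5.1 Pure and Concentrated Differential Privacy

An algorithm is $\rho$-zCDP if its output laws on neighboring datasets have Rényi divergence of order $s$ at most $\rho s$, for all $s>1$. Its output laws on datasets that differ in $N$ entries then have KL divergence at most $\rho N^2$ [7]. For this notion, and for pure DP, a single hidden pair of vertices gives a lower bound that does not decay with $Q$.

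**Proposition 5.5.** *Let $K\ge 3d$, $d_p\ge2^{12}$ and $\ln(3Q)\le d_p/1024$. The worst-case excess risk of a $Q$-call algorithm for linear losses is*

*(a) $\Omega\big(L_0M\min\{1,d_p/(\varepsilon n)\}\big)$ if it is $(\varepsilon,0)$-DP;*

*(b) $\Omega\big(L_0M\min\{1,\sqrt{d_p/\rho}\,/n\}\big)$ if it is $\rho$-zCDP with $\rho\le1$.*

*Proof.* Take $m=1$. Then $\|\bar a\|_2^2=d$ and $\beta\le e^{-d_p/1024}$. By Claim 5.2, it suffices to show that $P\le1/2$ for a suitable $\alpha$.

For (a), take $\alpha=\min\{1,d_p/(4096\,\varepsilon n)\}$. By (1) and Claim 5.3, $P\le\beta e^{2\varepsilon n\alpha}\le e^{-d_p/2048}\le1/2$.

For (b), take $\alpha=\min\{1,2^{-13}\sqrt{d_p/\rho}\,/n\}$. Compare the joint laws of $a_1$, the labels and the output when $\mathcal A$ runs on $S$ and on $S^{(1)}$. Their KL divergence is at most
$$\rho\,\mathbb EN_1^2\le\rho\big(n\alpha+n^2\alpha^2\big)\le d_p/4096.$$
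The output lies in $E_1$ with probability $P$ under the first law, and at most $\beta$ under the second. The data-processing inequality gives $P\ln(1/\beta)\le d_p/4096+\ln2$, and hence $P\le1/2$. ∎
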